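# Constrained Bayesian Optimization with Active Learning on the Superlevel-Set: Optimal Regret When Infeasible Queries Earn Nothing

Claude

*Autonomous unpublished manuscript*

## Abstract

In many uses of constrained Bayesian optimization (CBO), a query that misses a constraint is worthless, however narrowly it misses. The COBALT algorithm of Zhang, Zhu and Chen learns constraints on undecided points, on the ground that points already certified feasible do not help to locate the boundary. We ask what those certified points are worth when infeasible queries earn zero reward, and find that they change the exponent of the cumulative regret. We give an algorithm that learns the boundary from its feasible side. Under a mild condition on the priors, its Bayesian regret is
$$\tilde O\big(\min\{\gamma^{2/5}T^{3/5},\ \gamma\sqrt T\}\big),$$
where $\gamma$ is the total information gain. It needs no margin at the optimum, Slater condition or safe starting point. A lower bound matches both terms up to logarithms. Algorithms that never query a certified feasible, certified suboptimal point can suffer regret $\tilde\Omega(T^{2/3})$ even when $\gamma=O(\log T)$. For fixed functions and a random threshold, our algorithm attains the unconstrained minimax rates for squared exponential and Matérn kernels, up to logarithms.

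## 1 Introduction

Bayesian optimization is often used to tune a process while it runs, subject to constraints that can only be measured with noise. A production batch that falls just outside its specification is scrapped like one that falls far outside it. The natural reward is then the objective times the indicator of feasibility, one of the two rewards discussed by Zhang, Zhu and Chen (2023, Appendix C).

This reward jumps at the boundary, which is where a constrained optimum often lies. Zhang et al. study simple regret and assume that the optimum satisfies every constraint with a fixed margin. Without a margin, the obvious approach is to learn the boundary to accuracy $\eta$ and then stay $\eta$ inside it. That risks about $\gamma/\eta^2$ infeasible queries and loses about $\eta$ per round afterwards, which suggests a regret of order $T^{2/3}$.

The calculation supposes that the boundary is learned by querying near it. COBALT makes this choice explicitly, and leaves the *superlevel-set* of certified feasible points out of its active learning step (their Section 4.3). Yet a certified point at depth $s$ inside the feasible region may cost only about $s$ to query, and the kernel carries its information to the boundary. How much can such points save?

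We determine the answer up to logarithms. Consider near-optimal points at decreasing depths. Only $O(\gamma)$ depths can show something that the deeper ones have not shown, and under the prior the true boundary is unlikely to be one of them. This gives an algorithm, SLATE, with the regret stated above. The exponent $3/5$, the linear dependence on $\gamma$ in the second term, and the use of suboptimal certified points are all unavoidable.

Section 2 reviews earlier work and Section 3 states the problem. Sections 4 and 5 give the algorithm and the results, and Section 6 concludes. All proofs are in Appendix A.

## 2 Related Work

**Bounds on the size of violations.** Zhou and Ji (2022), Guo et al. (2022) and Xu et al. (2023) bound regret and the summed size of violations in kernelized problems, at rates of order $\gamma\sqrt T$. Pandit et al. (2026) give a recent contextual result. Such bounds allow every query to be slightly infeasible. Chen et al. (2022) count infeasible rounds in terms of gaps, and Gangrade et al. (2024) treat violations above a fixed precision. We charge every infeasible round in full, and average over the prior or the threshold in place of assuming a gap.

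**Safe and interior optimization.** Safe methods start from a known feasible point (Sui et al., 2015; Amani et al., 2020). Zhang et al. (2023) and Iwazaki et al. (2023) assume an interior optimum. We assume neither.

**Active learning by experimental design.** The closest algorithms are those of Camilleri et al. (2022) and Hübotter et al. (2024). Both query some points to learn about others under unknown constraints, and both aim to identify a good point. Pricing a design by its regret is taken from Wagenmaker et al. (2021). Lattimore and Szepesvári (2017) showed that avoiding informative suboptimal actions makes optimism asymptotically suboptimal. We also use the eluder dimension (Russo and Van Roy, 2013), its relation to information gain (Huang et al., 2021), and the small-cell view of Matérn kernels (Janz et al., 2020).

**Smoothed analysis.** Randomness is known to create slack in constraints (Beier and Vöcking, 2006) and to make discontinuous rewards learnable (Cohen-Addad and Kanade, 2017). Our main new ingredients are Lemma 2, which averages the *cost of information* over the threshold, and the matching lower bound.

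## 3 Problem Statement

Let $X$ be a finite search space; Appendix B treats continuous ones. There is an objective $f$ and there are constraints $C_1,\dots,C_K$. Each $g\in\mathcal G=\{f,C_1,\dots,C_K\}$ has a known prior mean and a kernel $\kappa_g$ with $\kappa_g(x,x)\le1$. A query at $x$ returns every $g(x)$ with independent $\mathcal N(0,1)$ noise. We write $\mu_g,\sigma_g$ for the usual Gaussian process (GP) posterior mean and standard deviation.

Let $F=\min\{1,\max\{0,f\}\}$ be the objective clipped to $[0,1]$. For a horizon $T\ge4$, define
$$r(x)=F(x)\,\mathbf 1\{C_k(x)>0\ \forall k\},\qquad r^*=\max_x r(x),\qquad R_T=\sum_{t=1}^T\big(r^*-r(x_t)\big).$$
Suppose that $f$ is scaled into $[1/3,1]$ and a feasible point exists. Then $R_T$ bounds $\sum_t(r^*-f(x_t))_+$, and $3R_T$ bounds the number of infeasible queries.

Let $\gamma_{g,T}$ be the maximum of $\frac12\log\det(I+[\kappa_g(x_s,x_t)]_{s,t\le T})$ over $T$ points, with repetitions allowed. Put $\hat\gamma_T=\sum_g\gamma_{g,T}$ and $\gamma=\max\{1,\hat\gamma_T\}$.

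Some averaging is necessary. Take a feasible point of value $1/2$ and a point of value $1$ whose constraint equals $\pm T^{-1/2}$. The signs cannot be told apart reliably, so one of them forces linear regret.

## 4 The SLATE Algorithm

The algorithm uses a confidence parameter $\beta\ge1$ and scale functions $\psi_k\ge1$, both fixed in Section 5. Define the margin $c(x)=\min_k C_k(x)/\psi_k(x)$. A point is feasible exactly when $c(x)>0$.

### 4.1 Learning one set by querying another

We start from the intervals $\mu_g\pm\sqrt\beta\,\sigma_g$. Clipping the interval for $f$ gives an interval $[L_F,U_F]$ for $F$. For $c$, divide the interval for each $C_k$ by $\psi_k$, and let $L_c$ and $U_c$ be the minima of the lower and upper ends. As in Gotovos et al. (2013), we keep the largest lower bound and smallest upper bound computed so far.

Let $n(\eta)=\lceil4\beta/\eta^2\rceil$. A set $D$ **resolves** a set $A$ at accuracy $\eta$ if $n(\eta)$ queries at each point of $D$, with no other data, give
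$$2\sqrt\beta\,\sigma_g(x)\le\eta\qquad\text{for all }x\in A,\ g\in\mathcal G.$$
This property depends only on the kernels and is preserved when $D$ grows. Every set resolves itself.

### 4.2 Regions of interest and prices

Phase $i$ has accuracy $\eta_i=2^{-i}$ and a region of interest $A_i$, with $A_1=X$. At the end of the phase, set
$$\underline V_i(s)=\max_{x\in X}L_F(x)\mathbf 1\{L_c(x)>s\},\qquad \overline V_i=\max_{x\in A_i}U_F(x)\mathbf 1\{U_c(x)>0\},$$
where an empty maximum is zero. The next region and the **price** of a query are
$$A_{i+1}=\{x\in A_i:\ U_c(x)>-2\eta_i,\ \ U_F(x)\ge\underline V_i(2\eta_i)-2\eta_i\},\tag{1}$$
$$p_i(x)=\big(\overline V_i-L_F(x)\mathbf 1\{L_c(x)>0\}\big)_+.\tag{2}$$
An undecided point is thus priced as a total loss. Initially $p_0\equiv1$.

### 4.3 Combining learning and optimization

**Algorithm 1: Superlevel-set Learning with Adaptive Transductive Experiments (SLATE).** For $i=1,\dots,\lceil\log_2T\rceil$:

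1. Among all $D\subseteq X$ that resolve $A_i$ at accuracy $\eta_i$, choose $D_i$ to minimize $P_i=n(\eta_i)\sum_{x\in D_i}p_{i-1}(x)$.
2. Query a minimizer of $p_{i-1}$ until the prices of these queries sum to at least $P_i$.
3. Query each point of $D_i$ exactly $n(\eta_i)$ times.
4. Update the intervals and compute (1) and (2).

After the last phase, keep querying a point of least price.

We regard the algorithm as running indefinitely and count only its first $T$ rounds. The set $D_i$ may contain points that left the region of interest long ago.

## 5 Theoretical Analysis

**Assumption 1.** For some $\rho\ge1$, one of the following holds.

- **(B), Bayesian.** The functions are drawn from their independent GP priors. The reproducing kernel Hilbert space (RKHS) of each constraint contains a function $\psi_k\ge1$, and $\sum_k\|\psi_k\|^2\le\rho^2$.
- **(S), smoothed.** The functions $f,C_1^0,\dots,C_K^0$ are fixed, each within RKHS distance $B$ of its prior mean. A threshold $h$ is drawn uniformly from an interval of length $1/\rho$ and announced. Then $C_k=C_k^0-h$, with its prior mean shifted likewise, and $\psi_k\equiv1$.

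If $\kappa_{C_k}(\cdot,x_0)\ge\kappa_0>0$ for all $k$, then (B) holds with $\psi_k=\kappa_{C_k}(\cdot,x_0)/\kappa_0$ and $\rho=\sqrt K/\kappa_0$. This covers squared exponential and Matérn priors on a bounded domain, uniformly over its discretizations.

Set $\sqrt\beta=B+\sqrt{2\log((K+1)|X|T^2)}$, with $B=0$ under (B). Under (B), step 4 computes posteriors from all data. Under (S), it uses only the data of the preceding step 3.

Define the value at depth $s$, the near-optimal layer at depth $s$, and a modulus:
$$V(s)=\max_xF(x)\mathbf 1\{c(x)>s\},$$
$$N(s,\epsilon)=\{x:\ c(x)>s-\epsilon,\ F(x)\ge V(s+\epsilon)-\epsilon\},\qquad \omega(u)=V(-u)-V(u)+u.$$
The set $N(s,\epsilon)$ grows with $\epsilon$, and $\omega$ is increasing.

**Lemma 1.** On an event $\mathcal E$ of probability at least $1-1/T$, the following hold throughout the run.

- (a) $N(0,4\eta_i)\subseteq A_i$. For $i\ge2$, also $A_i\subseteq N(0,8\eta_i)$.
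- (b) $r^*-r(x)\le p_i(x)\le1$ for all $x$. For $i\ge1$, also $\min_xp_i(x)\le2\omega(\eta_i)$.
- (c) If $i\ge2$, $\epsilon=8\eta_i$ and $s\ge3\epsilon$, then $p_{i-1}\le\omega(s+\epsilon)$ on $N(s,\epsilon)$.

For $Q\subseteq X$, let $\ell(Q,\eta)$ be the length of the longest sequence in $Q$ in which no point is resolved by its predecessors at accuracy $\eta$. Resolving part of $Q$ directly costs at most $\ell(Q,\eta)$ in summed prices. The next lemma shows that on average a small fraction of this is enough.

**Lemma 2.** Fix $i\ge2$, $Q\subseteq X$ and $\ell\ge\ell(Q,\eta_i)$. There is a random variable $Y\ge0$ with
$$\mathbb EY=O\Big(\rho\min\big\{\ell\sqrt{\eta_i},\ \ell^2\eta_i\log(1/\eta_i)\big\}\Big)$$
such that on $\mathcal E$, if phase $i$ is reached, some $D$ with $\sum_{x\in D}p_{i-1}(x)\le Y$ resolves $A_i\cap Q$ at accuracy $\eta_i$.

**Theorem 1.** Under Assumption 1, SLATE satisfies, with an absolute implied constant,
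$$\mathbb ER_T=O\Big(\rho\min\big\{(\beta\gamma)^{2/5}T^{3/5},\ \gamma\sqrt{\beta T\log T}\big\}\Big).$$

The same algorithm also exploits the local structure of standard kernels.

**Theorem 2.** Let Assumption 1 hold with $X\subset[0,1]^d$. Treat $d$, $K$, $B$ and the kernels as fixed, and let $\tilde O$ hide powers of $\log(T|X|)$. If all kernels are squared exponential, then $\mathbb ER_T=\tilde O(\rho\sqrt T)$. If all are Matérn-$\nu$, then $\mathbb ER_T=\tilde O(\rho T^{(\nu+d)/(2\nu+d)})$.

For unconstrained optimization over an RKHS ball on $[0,1]^d$, Scarlett et al. (2017) prove lower bounds $\Omega(\sqrt T)$ and $\Omega(T^{(\nu+d)/(2\nu+d)})$ for these kernels. Under (S), with $\rho$ fixed, the unknown constraints therefore cost only logarithmic factors. For general priors they cost more.

**Theorem 3.** There is an absolute constant $c_0>0$ such that, for all integers $T\ge4$ and $2\le\Gamma\le T$, some prior has the following properties. It satisfies (B) with $K=1$, $\rho=2$, $|X|\le T^2$ and $\hat\gamma_T\le\Gamma\log(1+T)$, and every algorithm has
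$$\mathbb ER_T\ge\frac{c_0}{\log^2T}\min\big\{\Gamma^{2/5}T^{3/5},\ \Gamma\sqrt T\big\}.$$

Thus Theorem 1 is tight up to logarithms, and the rate changes form at $T\approx\gamma^6$.

Finally, form confidence bounds from the full posterior at each round, using any $\beta_t\le\bar\beta$. Let $S_t$ be the set where all constraints have positive lower bounds. Call an algorithm **confined** if it never queries an $x\in S_t$ with $\mathrm{UCB}_{f,t}(x)<\max_{S_t}\mathrm{LCB}_{f,t}$. COBALT is confined. So is the optimistic rule of Xu et al. (2023), which maximizes $\mathrm{UCB}_{f,t}$ over the possibly feasible points.

**Theorem 4.** There is an absolute constant $c_1>0$ such that, for all $T\ge4$ and $\bar\beta\ge0$, some prior has the following properties. It satisfies (B) with $K=1$, $\rho=2$, $|X|\le T$ and $\hat\gamma_T\le\log(1+T)$, and every confined algorithm has
$$\mathbb ER_T\ge c_1T^{2/3}\big/\sqrt{\bar\beta+\log T}-1.$$

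On this prior SLATE has regret $\tilde O(\sqrt T)$ by Theorem 1.

## 6 Conclusion

When infeasible queries earn nothing, the optimal Bayesian regret over priors with information gain $\gamma$ and bounded $\rho$ is $\min\{\gamma^{2/5}T^{3/5},\gamma\sqrt T\}$, up to logarithms. Attaining it requires queries at points already known to be feasible and suboptimal. Such points are a cheap source of information about the boundary.

## A Proofs

### A.1 The random shift

In both models $c=c^0-h$, where $h$ is independent of $(F,c^0)$ and has a unimodal density $\pi\le\rho$. Under (S) this is immediate.

Under (B), write $C_k$ as its mean plus $\langle\phi_k(\cdot),\theta_k\rangle$, where $\theta=(\theta_k)_k$ is standard Gaussian. Write $\psi_k=\langle\phi_k(\cdot),v_k\rangle$, where $v=(v_k)_k$ has norm at most $\rho$. Then $h=-\langle\theta,v\rangle/\|v\|^2$ is $\mathcal N(0,\|v\|^{-2})$ and independent of $\theta+hv$. Moreover $C_k=C_k^0-h\psi_k$, with $C_k^0$ determined by $\theta+hv$. This proves the claim.

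Define $V^0$ as $V$ with $c^0$ in place of $c$, so that $V(s)=V^0(h+s)$. Since $V^0$ is non-increasing with values in $[0,1]$, for $u\ge0$ we have
$$\int_{\mathbb R}\big(V^0(z-u)-V^0(z)\big)dz\le u,\qquad \mathbb E\,\omega(u)\le3\rho u.\tag{3}$$
By unimodality, $\pi_H(z)=\sup_{0\le t\le H}\pi(z-t)$ satisfies
$$\pi_H\le\rho,\qquad\int\pi_H\le1+\rho H.\tag{4}$$

### A.2 Proof of Lemma 1

Let $\mathcal E$ be the event that all computed intervals contain their targets.

Under (B), $g(x)$ is $\mathcal N(\mu_g(x),\sigma_g^2(x))$ given the data. Under (S), condition on the design of the phase, as in Vakili et al. (2021). Let $\Phi$ be its feature matrix and $\varepsilon$ its noise vector. Let $\theta$ represent $g$ minus its prior mean, with $\|\theta\|\le B$. Put $\Sigma=(I+\Phi^\top\Phi)^{-1}$. Then
$$\mu_g(x)-g(x)=-\phi(x)^\top\Sigma\theta+\phi(x)^\top\Sigma\Phi^\top\varepsilon,\qquad\sigma_g^2(x)=\phi(x)^\top\Sigma\phi(x).$$
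The first term has magnitude at most $B\sigma_g(x)$. The second is centered Gaussian with variance at most $\sigma_g^2(x)$.

In either model, each interval fails with probability at most $1/((K+1)|X|T^2)$. A union bound gives $\mathbb P(\mathcal E)\ge1-1/T$. Work on $\mathcal E$ from now on. After phase $i$, the intervals for $F$ and $c$ have width at most $\eta_i$ on $A_i$.

**(a)** Suppose that $N(0,4\eta_i)\subseteq A_i$, as holds for $i=1$. Since $\underline V_i\le V$, every point of $N(0,2\eta_i)=N(0,4\eta_{i+1})$ passes the test (1). The first inclusion follows by induction.

Next, we claim that
$$\underline V_i(s)\ge V(s+\eta_i)-\eta_i\qquad(0\le s\le3\eta_i).\tag{5}$$
This is trivial if $V(s+\eta_i)=0$. Otherwise a point attaining $V(s+\eta_i)$ lies in $N(0,4\eta_i)\subseteq A_i$, and the width bound gives (5).

By (1) and (5), each $x\in A_{i+1}$ has $c(x)>-3\eta_i$ and $F(x)\ge V(3\eta_i)-4\eta_i$. Hence $x\in N(0,8\eta_{i+1})$.

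**(b)** If $r^*>0$, an optimal point lies in $A_i$ by (a). Together with the width bound, this gives
$$r^*\le\overline V_i\le V(-\eta_i)+\eta_i.\tag{6}$$
The first claim follows because $L_F(x)\mathbf 1\{L_c(x)>0\}\le r(x)$. The second follows from (6) and from (5) with $s=0$.

**(c)** Let $x\in N(s,\epsilon)$, so that $x\in N(0,s+\epsilon)$. Let $j\ge1$ be least with $\eta_j\le(s+\epsilon)/2$. Then $j\le i-1$. Either $j=1$ or $4\eta_j>s+\epsilon$, and in both cases $x\in A_j$.

The widths at $x$ are therefore at most $(s+\epsilon)/2\le s-\epsilon$. It follows that $L_c(x)>0$ and $L_F(x)\ge V(s+\epsilon)-s$. By (6),
$$p_{i-1}(x)\le V(-\epsilon)+\epsilon-V(s+\epsilon)+s\le\omega(s+\epsilon).\qquad\square$$

### A.3 Proof of Lemma 2

Put $\epsilon=8\eta_i\le2$ and condition on $(F,c^0)$. Define
$$N^0(z)=\{x\in Q:\ c^0(x)>z-\epsilon,\ F(x)\ge V^0(z+\epsilon)-\epsilon\},$$
so that $N(s,\epsilon)\cap Q=N^0(h+s)$.

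**Sweeps.** The *sweep from $z$* starts with no chosen points and has steps $u=0,1,2,\dots$. In step $u$, while some point of $N^0(z-u\epsilon)$ is not resolved at accuracy $\eta_i$ by the points chosen so far, choose the first such point in a fixed ordering of $X$. Sweeps are used only in the analysis.

A sweep chooses at most $\ell$ points in all. Let $b_u(z)$ be the number chosen in steps $u-2$, $u-1$ and $u$. The function $b_u$ does not depend on $h$, and
$$\sum_{u\ge0}b_u(z)\le3\ell\qquad\text{for every }z.\tag{7}$$

Run the sweep from $h+u\epsilon$ through step $u$. Its points resolve $N^0(h)$, which contains $A_i\cap Q$ by Lemma 1(a). Points chosen in the last three steps have price at most $1$. The others have price at most $\omega((u+1)\epsilon)$, by Lemma 1(c). We may therefore take
$$Y=\min\{\ell,\ \inf_uY_u\},\qquad Y_u=b_u(h+u\epsilon)+\ell\,\omega((u+1)\epsilon).$$

**First bound.** For an integer $m\ge1$, put $H=m\epsilon$ and $\bar b_m=\frac1m\sum_{u<m}b_u(h+u\epsilon)$. Substitute $z=h+u\epsilon$ in each term. By (7) and (4),
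$$\mathbb E\bar b_m=\frac1m\int\sum_{u<m}b_u(z)\,\pi(z-u\epsilon)\,dz\le\frac{3\ell}m(1+\rho H).$$
Averaging the $Y_u$ over $u<m$ gives $Y\le\bar b_m+\ell\omega(H)$. With $m=\lceil\epsilon^{-1/2}\rceil$, (3) yields $\mathbb EY=O(\rho\ell\sqrt\epsilon)$.

**Second bound.** Let $\mathcal M$ be the set of $m\in\{1,2,4,\dots\}$ with $m\epsilon\le2$. We claim that
$$Y\le\ell\,\omega(\epsilon)+\ell\sum_{m\in\mathcal M}\bar b_m\,\omega(2m\epsilon).\tag{8}$$
Let $\tau\le\infty$ be the least $u$ with $b_u(h+u\epsilon)=0$. Then $\bar b_m\ge1$ whenever $m\le\tau$. There are three cases.

- If $\tau=0$, then $Y\le Y_0=\ell\omega(\epsilon)$.
- If $m\le\tau<2m$ for some $m\in\mathcal M$, then $Y\le Y_\tau\le\ell\omega(2m\epsilon)$ and $\bar b_m\ge1$.
- Otherwise the largest $m\in\mathcal M$ has $\bar b_m\ge1$ and $\omega(2m\epsilon)\ge1$, while $Y\le\ell$.

This proves (8). Now let $m\in\mathcal M$ and $H=m\epsilon\le2$. If $z=h+u\epsilon$ with $u<m$, then
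$$\omega(2H)\le V^0(z-3H)-V^0(z+2H)+2H.$$
The right side depends on $h$ and $u$ only through $z$. The same substitution, with (7), (3) and (4), gives
$$\mathbb E[\bar b_m\,\omega(2H)]\le\frac{3\ell}m\big(5\rho H+2H(1+\rho H)\big)\le33\rho\ell\epsilon.$$
Since $|\mathcal M|=O(\log(1/\eta_i))$, the second bound follows from (8). $\square$

### A.4 Proof of Theorem 1

Fix a phase $i_0$ and write $\eta=\eta_{i_0}$. Put $P_i=0$ for phases never reached. On $\mathcal E$, the regret is at most the sum of the prices of the first $T$ queries.

A phase $i\le i_0$ has total price at most $2P_i+1$. After phase $i_0$, each query at a cheapest point has price at most $2\omega(\eta)$, by Lemma 1(b). Each later step 3 costs no more than the completed step 2 before it. Hence on $\mathcal E$,
$$R_T\le\sum_{i\le i_0}(2P_i+1)+4T\omega(\eta).$$

Suppose that $X$ is partitioned into $M$ cells $Q$, with $\ell(Q,\eta_i)\le\ell$ for all cells and all $i\le i_0$, where $\ell\ge1$. A greedy choice in each cell gives $P_1\le n(\eta_1)M\ell$. For $i\ge2$, the union over cells of the sets from Lemma 2 resolves $A_i$, and so bounds $P_i$. We have $n(\eta_i)\le5\beta/\eta_i^2$, and the complement of $\mathcal E$ contributes at most $1$. Summing the geometric series and using (3),
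$$\mathbb ER_T=O\Big(\rho\Big[T\eta+\beta M\min\big\{\ell\eta^{-3/2},\ \ell^2\eta^{-1}\log T\big\}\Big]\Big).\tag{9}$$

It remains to bound $\ell$. Take a sequence of $L\ge1$ points, none resolved by its predecessors at accuracy $\eta_i$. Put $n=n(\eta_i)$, and let $G_g$ be the Gram matrix of the sequence under $\kappa_g$. Query the points in order, $n$ times each. Before each batch, some $g$ has $n\sigma_g^2>1$ at that point. The chain rule for information gives
$$\sum_g\log\det(I+nG_g)>L\log2.\tag{10}$$
The left side is at most $2\hat\gamma_{nL}$. If $\eta_i^2\ge20\beta\gamma/T$, then $L=\lceil3\gamma\rceil$ satisfies $nL\le T$ and contradicts (10). So $\ell(X,\eta_i)\le3\gamma$ for all such $i$.

Let $\eta_*$ be either $(20\beta\gamma/T)^{2/5}$ or $\gamma\sqrt{20\beta\log T/T}$. If $\eta_*>1/2$, then $R_T\le2T\eta_*$ trivially. Otherwise $\eta_*^2\ge20\beta\gamma/T$, and some phase $i_0$ has $\eta_{i_0}\in[\eta_*,2\eta_*)$. Then (9), with $M=1$ and $\ell=3\gamma$, gives $\mathbb ER_T=O(\rho T\eta_*)$. The two choices of $\eta_*$ give the two bounds. $\square$

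### A.5 Proof of Theorem 2

For squared exponential kernels, $\gamma=O(\log^{d+1}T)$ (Srinivas et al., 2010, Theorem 5), and Theorem 1 applies.

A Matérn-$\nu$ kernel has features $\phi_x(w)=e^{\mathrm i\langle w,x\rangle}$ in $L^2$ of a spectral density that is $O(|w|^{-2\nu-d})$. Fix an integer $q>\nu$ and a cube of diameter at most $\delta$ containing a point $x_0$. For $x$ in the cube, approximate $\phi_x$ by
$$\mathbf 1\{|w|\le1/\delta\}\,e^{\mathrm i\langle w,x_0\rangle}\sum_{l<q}\frac{(\mathrm i\langle w,x-x_0\rangle)^l}{l!}.$$
These functions lie in one subspace of dimension at most $q^d$. The pointwise error is at most $\min\{1,\delta|w|\}^q$, so the squared $L^2$ error is $O(\delta^{2\nu})$.

Orthogonal projection onto that subspace splits the Gram matrix of any $L$ points of the cube as $G'+G''$, with both parts positive semidefinite. Here $G'$ has rank at most $q^d$ and trace at most $L$, and $G''$ has trace $O(L\delta^{2\nu})$. Consequently
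$$\log\det(I+nG_g)\le\log\det(I+nG')+n\operatorname{tr}G''\le q^d\log(1+nL)+O(nL\delta^{2\nu}).$$

Let $\eta=\eta_{i_0}$. Take $\delta$ to be a small constant times $n(\eta)^{-1/(2\nu)}$, so that the last term summed over $g$ is at most $L/3$ for all $n\le n(\eta)$. Then (10) forces $L=O(\log n(\eta))$.

Thus (9) holds with $\ell=O(\log n(\eta))$ and $M=O(n(\eta)^{d/(2\nu)})$. It gives $\mathbb ER_T=\tilde O(\rho[T\eta+\eta^{-1-d/\nu}])$. Choose $\eta\asymp T^{-\nu/(2\nu+d)}$. $\square$

### A.6 Proof of Theorem 3

We use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14 and 15). Let $\mathbb P,\mathbb P'$ be the laws of a run under constraints $C,C'$ with the same objective, and let $T_x$ count the queries at $x$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\tfrac12\sum_x\mathbb E_{\mathbb P}[T_x]\,(C(x)-C'(x))^2.$$
For any event $A$, Pinsker's inequality gives $|\mathbb P(A)-\mathbb P'(A)|\le\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality gives $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}}$.

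**The prior.** Take powers of two $m\ge2$ and $J\ge m^2$, and an integer $q\ge1$, with $mq\le\Gamma$ and $Jq\le T^2$. Put
$$\Delta=1/J,\qquad\Lambda=4\sqrt{\log T},\qquad\zeta=\Delta/(2\Lambda).$$
The points are pairs $(j,a)$ with *layer* $j\in\{1,\dots,J\}$ and $a\in\{1,\dots,q\}$. Group the layers into consecutive *blocks* of $m$.

Assign unit vectors $\phi_{j,a}\in\mathbb R^{mq}$ so that each block is an orthonormal basis, and vectors from different blocks have inner product at most $\Lambda/\sqrt{mq}$ in magnitude. Independent uniformly random bases achieve this with positive probability. Indeed, by the spherical cap bound, each of at most $T^4$ pairs fails with probability at most $2e^{-\Lambda^2/2}=2T^{-8}$.

With independent standard Gaussians $Z\in\mathbb R$ and $W\in\mathbb R^{mq}$, set
$$f(j,a)=\tfrac12(1+j\Delta),\qquad C(j,a)=Z/2-j\Delta+\zeta\langle\phi_{j,a},W\rangle.$$
The objective is known, so its kernel is zero. The constraint kernel has rank at most $\Gamma+1$, which gives $\hat\gamma_T\le\Gamma\log(1+T)$. The constant $1$ has RKHS norm at most $2$.

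**A borderline layer.** Let $\bar\Phi$ be the standard Gaussian tail, and let
$$\mathcal I=\{b:\ 1/(4q)\le\bar\Phi(b)\le1/(2q)\}.$$
For $b\ge0$ we have $\bar\Phi(b)\le\frac12e^{-b^2/2}$ and $-(\log\bar\Phi)'(b)\le b+1$. Hence $\mathcal I\subseteq[0,\Lambda/2]$, and its length is at least $(\log2)/\Lambda$.

Consider the values $Z=2(j\Delta-\zeta b)$, with $b\in\mathcal I$ and $j$ in the upper half of its block. They form $J/2$ disjoint intervals in $[0,2]$, of total probability $\Omega(\Lambda^{-2})$. Fix such a $Z$. Write $R(W)$ for the expected regret given $W$, and put $W_a=\langle\phi_{j,a},W\rangle$. The point $(j,a)$ is feasible exactly when $W_a>b$.

Call $W$ *tame* if $|\langle\phi_x,W\rangle|\le\Lambda$ for all $x$. This fails with probability at most $T^{-6}$. We have
$$C(j',a)=(j-j')\Delta+\zeta(\langle\phi_{j',a},W\rangle-b),$$
so for tame $W$ all points below layer $j$ are feasible and all points above it are infeasible.

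Call $W$ *null* if it is tame and $W_a\le b$ for all $a$. For null $W$, a query in layer $j$ loses at least $1/2$, and a query outside its block loses at least $m\Delta/4$. Let $T_a$ count the queries at $(j,a)$, and $T_{\rm out}$ those outside the block. Then for null $W$,
$$R_a(W):=\frac q2\mathbb E_WT_a+\frac{m\Delta}4\mathbb E_WT_{\rm out}\qquad\text{satisfies}\qquad\sum_aR_a(W)\le qR(W).\tag{11}$$

**Two environments.** Let $W$ be null. Let $W'$ be tame, differ from $W$ only along $\phi_{j,a}$, and have $W_a'>b$. We claim that
$$R_a(W)+R(W')\ge\Theta:=\frac1{16}\min\Big\{T\Delta,\ \frac{m^2q}{\Lambda^2\Delta}\Big\}.\tag{12}$$
Suppose that $R_a(W)<\Theta$. Since $\zeta|W_a-W_a'|\le\Delta$ and $\Delta\le m^{-2}$,
$$\mathrm{KL}(\mathbb P_W\|\mathbb P_{W'})\le\frac{\Delta^2}2\Big(\mathbb E_WT_a+\frac{\Lambda^2}{mq}\mathbb E_WT_{\rm out}\Big)\le\frac{2\Lambda^2\Delta}{m^2q}R_a(W)\le\frac18.$$
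Also $\mathbb E_WT_a\le2\Theta\le T/8$, so $\mathbb P_W(T_a>T/2)\le1/4$. Pinsker's inequality gives $\mathbb P_{W'}(T_a\le T/2)\ge1/2$. Under $W'$, every point other than $(j,a)$ loses at least $\Delta/2$. Thus $R(W')\ge T\Delta/8$, which proves (12).

**Averaging over the prior.** Obtain $W^{(a)}$ from $W$ by independently resampling the coordinate $W_a$. Let $E_a$ be the event that $W$ is null, $W^{(a)}$ is tame, and the new coordinate exceeds $b$. With $\alpha=\bar\Phi(b)$,
$$\sum_a\mathbb P(E_a)\ge q\alpha(1-\alpha)^q-2qT^{-6}\ge\frac1{10}.$$
By (11),
$$\sum_a\mathbb E[\mathbf 1_{E_a}R_a(W)]\le q\alpha\,\mathbb ER(W)\le\tfrac12\mathbb ER(W).$$
The vector $W^{(a)}$ has the law of $W$, and on $E_a$ it makes $(j,a)$ the only feasible point of layer $j$. These sets of environments are disjoint for different $a$, so
$$\sum_a\mathbb E[\mathbf 1_{E_a}R(W^{(a)})]\le\mathbb ER(W).$$
Now (12) gives $\mathbb ER(W)\ge\Theta/15$. Averaging over $Z$,
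$$\mathbb ER_T=\Omega\big(\Lambda^{-4}\min\{T/J,\ m^2qJ\}\big).$$

**Parameters.** If $T\ge\Gamma^6$, take $q=1$. Let $m$ be the largest power of two not exceeding $\Gamma$, and $J$ the least power of two not below $\sqrt T/\Gamma$. Both terms in the minimum are then $\Omega(\Gamma\sqrt T)$.

If $T<\Gamma^6$, let $m$ be the largest power of two not exceeding $\max\{2,(T/\Gamma)^{1/5}\}$. Take $J=m^2$ and $q=\lfloor\Gamma/m\rfloor$. Both terms are then $\Omega(\Gamma^{2/5}T^{3/5})$.

Both choices meet the conditions on $m$, $J$ and $q$. $\square$

### A.7 Proof of Theorem 4

Let $J=2\lceil T^{1/3}\rceil$, $\Delta=1/J$, $\Lambda=\sqrt{\bar\beta}+4\sqrt{\log T}$ and $\zeta=\Delta/(2\Lambda)$. On $X=\{1,\dots,J\}$, with independent standard Gaussian scalars $Z$ and $W$, set
$$f(j)=\tfrac12(1+j\Delta),\qquad C(j)=Z/2-j\Delta+\zeta W\,\mathbf 1\{j\text{ even}\}.$$
The objective is known, the constraint kernel has rank two, and the constant $1$ has RKHS norm $2$.

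For any fixed design of $t$ queries, the average of the centered observations predicts every centered $C(x)$ with mean squared error at most $\zeta^2+1/t$. Posterior variances depend only on the queried points. So after $t_0=\lceil\zeta^{-2}\rceil$ queries, $\sigma_C\le\sqrt2\zeta$ everywhere.

Let $\mathcal E'$ be the event that $|C-\mu_C|\le4\sqrt{\log T}\,\sigma_C$ at all points in all $T$ rounds. It fails with probability at most $T^{-6}$.

Fix $Z=2(j\Delta-\zeta b)$, with $j$ even and $b\in[0,1]$. Take $W\in(b-1,b]$ and $W'=W+1$. The feasible set is $\{1,\dots,j-1\}$ under $W$, and $\{1,\dots,j\}$ under $W'$.

Under $W$, on $\mathcal E'$ and after $t_0$ queries, every point below $j$ has lower confidence bound at least $\Delta-\zeta-\sqrt2\Lambda\zeta>0$. From then on, a confined algorithm never queries below $j-1$. As $j-1$ is odd, each further query at an even point loses at least $1/2$.

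Only even points distinguish $W$ from $W'$. With $\tilde R(W)=R(W)+T\,\mathbb P_W(\mathcal E'^c)$, we obtain
$$\mathrm{KL}(\mathbb P_W\|\mathbb P_{W'})\le\frac{\zeta^2}2\big(t_0+2\tilde R(W)\big)\le1+\zeta^2\tilde R(W).$$
If $\tilde R(W)\le\zeta^{-2}$, apply the Bretagnolle–Huber inequality to the event $\{T_j>T/2\}$. It gives $R(W)+R(W')\ge T\Delta/(8e^2)$. In all cases, therefore,
$$\tilde R(W)+R(W')\ge\min\{\zeta^{-2},\ T\Delta/(8e^2)\}=\Omega(T^{2/3}).$$

The values $W$ and $W'$ range over disjoint unit intervals in $[-1,2]$. The admissible values of $Z$ form a subset of $[0,2]$ of length $1/(2\Lambda)$. Integrating against the prior gives $\mathbb ER_T+T^{-5}=\Omega(T^{2/3}/\Lambda)$. $\square$

## B Discussions

### B.1 Continuous search spaces

Let $X$ be a grid in a continuous domain. Suppose that every point of the domain has a grid point at which each $g$ differs by at most $1/T$. The best reward on the domain is then at most $V(-1/T)+1/T\le r^*+\omega(1/T)$. By (3), competing with it adds at most $3\rho$ to the expected regret.

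Under (S), with constant prior means and the kernels of Theorem 2, the functions are uniformly Hölder continuous. A grid of size polynomial in $T$ therefore suffices.

### B.2 Limitations

The results are statistical. Step 1 of SLATE is a combinatorial optimization, and we give neither a running-time bound nor experiments. The guarantees hold in expectation over the prior or the threshold; Section 3 shows that they cannot hold for every instance. The priors in Theorems 3 and 4 depend on $T$, and we do not claim optimality for each fixed prior or in the dependence on $\rho$ and $K$. Theorem 4 concerns cumulative regret, whereas COBALT was designed for simple regret.
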